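# Rank Pursuit on Random Masks: A Logarithmic Rank Overhead Is Sufficient, and Nearly Necessary if Planted Coloring Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much rank an efficient method needs to fit the observed entries of a rank-$r$ matrix. The positions are random, while the values are arbitrary and may depend on the positions. Let the matrix be $n\times n$, with $D\ge2$ observed entries per row on average. We first prove a lower bound, assuming that planted colorings of sparse random graphs are hard to detect. For $D$ between a large constant and $\sqrt n$, no polynomial-time algorithm can always remove even 1% of the squared residual with rank $cr\log D/\log\log D$. We then show, without any conjecture, that a reweighted pursuit reduces the residual to any prescribed fraction with rank $O(r\log D)$. Both results rest on a new isometry for entry sampling.

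## 1. Problem Setting

Let the mask $\Omega$ contain each position of an $m\times n$ matrix independently with probability $p$, and let $N=m+n$. We write $\|\cdot\|$ for the Frobenius norm and $\|X\|_\Omega=\|\mathcal P_\Omega(X)\|$. For data $Y$, define
$$\mathrm{OPT}_r=\inf_{\operatorname{rank}(M)\le r}\|M-Y\|_\Omega^2 .$$

Riemannian Pursuit (RP) adds rank $\rho$ in each iteration (Tan et al., 2014). Under the restricted isometry property (RIP), with step sizes bounded below, each iteration above the noise level multiplies the objective by at most $1-c\rho/r$. Thus rank $O(r)$ removes a constant fraction of the residual. For matrix completion, however, the available RIP covers only incoherent matrices (Jain et al., 2010), and errors of iterates need not be incoherent. We ask whether the randomness of $\Omega$ alone permits such a guarantee, for RP or for any other efficient method.

Earlier work treats different settings. An incoherent matrix that is fixed before sampling can be recovered by nonconvex methods from a nearly optimal or optimal number of entries (Cai et al., 2026; Hariri, 2026). Without incoherence, Kelner et al. (2023) recover 99% of the rows and columns of a fixed matrix, with output rank $rN^{o(1)}$. For arbitrary data, Razenshteyn et al. (2016) obtain relative error in time exponential in $r$ and in a complexity parameter of the mask. Musco et al. (2021) obtain additive error for masks of low communication complexity, a property that they do not expect random masks to have. The hardness results of Peeters (1996), Hardt et al. (2014) and Chawin & Haviv (2025) use masks designed by the reduction.

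We determine the necessary rank overhead on random masks up to a $\log\log$ factor, with a lower bound that is conditional on a planted coloring hypothesis. As in the RIP setting, one mask must serve all data. Our results concern the fit to the observed entries, since the unobserved ones need not be identifiable.

## 2. Main Theoretical Results

Let $\Lambda=\log(4+Np)$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

**Proposition 1.** *Let $\delta\in(0,1/2]$ and $L=C\delta^{-3}\Lambda$. With probability at least $1-1/N$, the following holds for all $\theta>0$. If $W=UV^{\mathsf T}$, with any inner dimension, and every row of $U$ and $V$ has squared norm at most $\theta$, then*
$$\big|\,\|W\|_\Omega^2-p\|W\|^2\big|\le\delta p\|W\|^2+L\theta\big(\|U\|^2+\|V\|^2\big).\tag{1}$$

Let $\mathbb G(K,\pi)$ be the random graph on $K$ vertices with edge probability $\pi$. In the planted model $\mathbb G_q(K,\pi)$, the vertices receive independent uniform colors from $[q]$. Two vertices are then joined with probability $\pi q/(q-1)$ if their colors differ, and never otherwise.

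**Hypothesis PC.** *There are integers $a\ge4$ and $q_0$ with the following property. Along any sequence with $K\to\infty$, $q_0\le q\le(\log K)^a$ and $\pi K\le q^{1+1/a}$, no randomized polynomial-time test distinguishes $\mathbb G(K,\pi)$ from $\mathbb G_q(K,\pi)$ with error probability tending to zero.*

For fixed $q$, this is a weak form of the conjecture that detection is hard below the Kesten–Stigum threshold $\pi K=(q-1)^2$ (Decelle et al., 2011). That conjecture is supported by low-degree lower bounds (Hopkins & Steurer, 2017; Bandeira et al., 2021). Allowing $q$ to grow slowly is an extension of it. We take $a\ge4$ to stay below degree $q^{4/3}$, where triangle counts become informative.

**Theorem 1.** *Assume Hypothesis PC. There are constants $c,D_0>0$ for which the following holds. Let $m=n$, let $p=p(n)$ be rational and computable in polynomial time, and suppose that $D=np$ lies in $[D_0,\sqrt n]$. Then no randomized polynomial-time algorithm has this guarantee:*

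*With probability $1-o(1)$ over $\Omega$, for every $r$ and every $0/1$ matrix $M$ of rank at most $r$, the algorithm given $(\Omega,\mathcal P_\Omega(M),r)$ returns, with probability at least $2/3$, a matrix $X$ satisfying*
$$\operatorname{rank}(X)\le c\,r\,\frac{\log D}{\log\log D},\qquad\|X-M\|_\Omega^2\le0.99\,\|M\|_\Omega^2.\tag{2}$$
*If $D$ is constant, only the fixed-$q$ case of the hypothesis is needed.*

**Theorem 2.** *Let $m,n,p$ be arbitrary and $\varepsilon\in(0,1]$. With probability at least $1-1/N$ over $\Omega$, for all $Y$, all $1\le r\le N$ and all integers $T\ge1$, Algorithm 1 returns $X$ with*
$$\operatorname{rank}(X)\le C\varepsilon^{-6}\,r\log(4+Np),\qquad\|X-Y\|_\Omega^2\le(1+\varepsilon)\mathrm{OPT}_r+4^{-T}\|Y\|_\Omega^2 .$$
*It uses $\mathrm{poly}(N,T,1/\varepsilon,1/p)$ exact real operations and SVDs.*

The rank in Theorem 2 does not depend on $T$, and no bound on the entries or the conditioning of a solution is needed. We leave open the factor $\log\log D$ between the two theorems. The hard matrices in Theorem 1 depend on $\Omega$, and we claim no lower bound for a matrix that is fixed before sampling.

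## 3. Proof of Proposition 1

The matrices in (1) are essentially the decomposable matrices of Hazan et al. (2012). We describe each one by a few observed entries, as in sample compression (Littlestone & Warmuth, 1986). The potential is the log-determinant used by Christiano (2014), and entries are split by magnitude as in Haviv & Regev (2016). Only one logarithm appears because all scales share a single potential.

### 3.1. Key Lemmas

A *line* is a row or a column.

**Lemma 1.** *With probability at least $1-N^{-4}$, every $a\times b$ submatrix contains at most $8(pab+\Lambda(a+b))$ observed entries.*

*Proof.* Put $t=a+b$, $x=8(pab+\Lambda t)$ and $\varrho=\min(t/N,1/4)$. A fixed submatrix fails with probability at most
$$(epab/x)^x\le(\min(1,pt)/e)^{8\Lambda t}\le\varrho^{8t}.$$
There are at most $(eN/t)^t\le\varrho^{-2t}$ submatrices with $t$ lines. Since $\varrho^t\le(t/N)4^{1-t}\le1/N$, summing over $t$ proves the claim. □

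Fix a set $\Gamma$ of positions and integers $J,\nu\ge1$. A *record of level $j$* is a triple $(e,j,z)$ with $e\in\Gamma$, $0\le j\le J$ and $z\in2^{-j}\mathbb Z\cap[-1,1]$. For an $N\times N$ matrix $B$ indexed by lines, let $B_e$ be the entry indexed by the row and the column of $e$. For a set $R$ of records, let $B(R)$ maximize $\log\det(I+B)$ subject to
$$B\succeq0,\quad B_{ii}\le1,\quad\operatorname{tr}B\le\nu,\quad|B_e-z|\le2^{-j}\ \text{ for }(e,j,z)\in R .$$
The maximizer is unique whenever the constraints are feasible. Let $R_j$ consist of the records in $R$ of level at most $j$.

**Lemma 2.** *Let $W=UV^{\mathsf T}$, where all rows of $U$ and $V$ have norm at most 1 and $\|U\|^2+\|V\|^2\le\nu$. There is a feasible $R$ such that*
$$|B(R_j)_e-W_e|\le3\cdot2^{-j}\quad(e\in\Gamma,\ j\le J),\qquad\sum_{j\le J}4^{-j}|R_j|\le12\nu .$$

*Proof.* Start with $R=\emptyset$ and process $j=0,\dots,J$ in order. While some $e\in\Gamma$ has $|B(R)_e-W_e|>3\cdot2^{-j}$, add a record $(e,j,z)$ with $|z-W_e|\le2^{-j}$. The Gram matrix of the rows of $U$ and $V$ always remains feasible.

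Let $A$ and $A'$ be the values of $I+B(R)$ before and after an addition. Then $|A_e-A'_e|\ge2^{-j}$. Optimality of $A$ gives $\operatorname{tr}(A^{-1}(A'-A))\le0$, so
$$\log\det A-\log\det A'\ge2\,\mathrm{KL}\big(\mathcal N(0,A')\,\|\,\mathcal N(0,A)\big).$$
The right side is the Bregman divergence of $-\log\det$, and it cannot increase when we pass to the two coordinates of $e$. The resulting $2\times2$ covariances have spectra in $[1,3]$, where $-\log\det$ is $\frac19$-strongly convex. Hence the objective falls by at least $4^{-j}/9$.

The objective lies in $[0,\nu]$. Therefore the process stops, and the sum of $4^{-\text{level}}$ over all records is at most $9\nu$. Summing a geometric series finishes the proof. □

### 3.2. Proof of Proposition 1

By scaling, take $\theta=1$. Let $\mu_i$ and $\mu_j$ be the squared row norms of $U$ and $V$, and put $\nu_0=\|U\|^2+\|V\|^2$.

Suppose first that $\nu_0\le1/p$. We have $W_{ij}^2\le\mu_i\mu_j$. Integrating Lemma 1 over the submatrices $\{\mu_i>x\}\times\{\mu_j>y\}$, for $x,y\in[0,1]$, gives $\|W\|_\Omega^2\le8(p\nu_0^2+\Lambda\nu_0)\le16\Lambda\nu_0$. Also $p\|W\|^2\le p\nu_0^2\le\nu_0$. Thus (1) holds.

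Now suppose that $\nu_0>1/p$, and put $\nu=\lceil\nu_0\rceil$. Since $\Lambda/p$ decreases in $p$,
$$\Lambda\nu\ge\Lambda/p\ge\log(4+N).\tag{3}$$
Let $\Omega'$ be an independent copy of $\Omega$, and let $\Gamma$ be their symmetric difference. Given $\Gamma$, the variables $\xi_e=\mathbf 1_\Omega(e)-\mathbf 1_{\Omega'}(e)$, $e\in\Gamma$, are independent uniform signs. By Bernstein's inequality and (3), with probability at least $1-N^{-4}$,
$$|\Gamma|\le pN^2+C\log N\le C(4+Np)^2/p .$$

Fix such a $\Gamma$ and take $J=\lceil\log_2(4+Np)\rceil$. Then $4^{-J}|\Gamma|\le C\nu$, and there are at most $\nu e^{C\Lambda}$ possible records. The number of sets of $k$ records is therefore at most
$$(\nu e^{C\Lambda})^k/k!\le e^{C\Lambda k+\nu}.\tag{4}$$

Let $\gamma=c\delta$. Define $f_j(e)=B(R_j)_e^2$ if $j$ is the first index with $|B(R_j)_e|\ge2^{-j}/\gamma$, and $f_j(e)=0$ otherwise. This function is determined by $(\nu,j,R_j)$. For the sets supplied by Lemma 2, the accuracy at levels $j-1$ and $j$ gives
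$$0\le f_j\le b_j:=9\gamma^{-2}4^{-j},\qquad\Big|W_e^2-\sum_jf_j(e)\Big|\le C\gamma W_e^2+b_J .\tag{5}$$

For a fixed $f$ with $0\le f\le b_j$, Hoeffding's inequality shows that, except with probability $2e^{-x}$,
$$\Big|\sum_{e\in\Gamma}\xi_ef(e)\Big|\le\Big(2xb_j\sum_{e\in\Gamma} f(e)\Big)^{1/2}\le\gamma\sum_{e\in\Gamma}f(e)+\frac{b_jx}{\gamma}.$$
Take $x=C\Lambda(|R_j|+\nu)$ with $C$ large. By (3) and (4), the union bound over all integers $\nu\ge1/p$, all $j\le J$ and all $R_j$ with $f_j\le b_j$ costs at most $N^{-4}$. Now sum over $j$, using (5) and Lemma 2. With probability at least $1-2N^{-4}$, every $W$ in the present case satisfies
$$\big|\,\|W\|_\Omega^2-\|W\|_{\Omega'}^2\big|\le C\gamma\big(\|W\|_\Omega^2+\|W\|_{\Omega'}^2\big)+C\gamma^{-3}\Lambda\nu .\tag{6}$$

Finally, suppose that $\Omega$ violates (1) for some such $W$, and fix that $W$. Since $|W_e|\le1$, Chebyshev's inequality gives, with probability at least $1/2$ over $\Omega'$,
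$$\big|\,\|W\|_{\Omega'}^2-p\|W\|^2\big|\le\sqrt{2p}\,\|W\|\le\gamma p\|W\|^2+1/\gamma .$$
If $c$ is small and the constant in $L$ is large, this inequality and (6) together imply (1). So (6) must fail, and such masks have probability at most $4N^{-4}$. Including Lemma 1, the failure probability is at most $5N^{-4}\le1/N$. □

## 4. Proof of Theorem 1

We hide a coloring instance inside the mask without making the mask atypical. The data reveal where the instance is, but not its colors. The link between coloring and completion goes back to Peeters (1996). Statistically invisible planting was used for cliques by Juels & Peinado (2000).

### 4.1. Notation and a Key Lemma

For positive line weights $w$, write $Z^w=(w_iw_jZ_{ij})$. For a set $S$ of lines, $Z_{\setminus S}$ is $Z$ with those lines set to zero.

Given a compact SVD $Z=P\Sigma Q^{\mathsf T}$, the *balanced factors* of $Z$ are $P\Sigma^{1/2}$ and $Q\Sigma^{1/2}$. The *mass* $\mu_i(Z)$ of a line is the squared norm of the corresponding row of these factors. The row masses sum to the nuclear norm $\|Z\|_*$, and so do the column masses.

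For an integer $\ell\ge1$ and $\tau>0$, put
$$s=\frac{\ell L}{\delta p},\qquad\theta=\frac{\tau}{s}\sqrt{\ell/p},\qquad\text{so that}\quad Ls\theta^2=\delta\tau^2 .\tag{7}$$
If $\operatorname{rank}(Z)\le\ell$ and $\sqrt p\,\|Z\|\le y\tau$, then $\|Z\|_*\le ys\theta$.

The next lemma removes the norm restrictions in (1). It uses a rescaling in the spirit of Forster (2002).

**Lemma 3.** *Assume (1). If $\operatorname{rank}(Z)\le\ell$ and $\|Z\|_\Omega\le2\tau$, there is a set $S$ of at most $8s$ lines such that*
$$\sqrt p\,\|Z_{\setminus S}\|\le4\tau,\qquad\big|\,\|Z_{\setminus S}\|_\Omega^2-p\|Z_{\setminus S}\|^2\big|\le24\delta\tau^2 .$$

*Proof.* Minimize the coercive function $\|Z^{\exp(-x)}\|_*+\theta\sum_ix_i$ over $x\ge0$, and let $W=Z^{\exp(-x)}$ at a minimizer. Scaling preserves rank, so the function is smooth. Its $i$th partial derivative is $\theta-\mu_i(W)$. Hence all masses of $W$ are at most $\theta$, with equality on $S=\{i:x_i>0\}$.

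Put $y=\sqrt p\,\|W\|/\tau$. Since $\|W\|_\Omega\le2\tau$, (1) and (7) give $(1-\delta)y^2\le4+2\delta y$, and so $y\le4$. It follows that $|S|\theta\le2\|W\|_*\le8s\theta$. Finally, $Z_{\setminus S}=W_{\setminus S}$. Applying (1) to the balanced factors of $W$, with the rows in $S$ set to zero, gives the error $16\delta\tau^2+8\delta\tau^2$. □

### 4.2. Parameter Setting

Define $p_2$ and $\pi$ by $1-p=(1-1/n)(1-p_2)$ and $1-\pi=(1-p_2)^2$. Then $p/2\le p_2\le\pi\le2p_2\le2p$. With $a$ from Hypothesis PC, set
$$g=\lfloor\tfrac12\log D\rfloor,\qquad q=g^a,\qquad K=\Big\lfloor\frac{qg}{128\pi}\Big\rfloor,\qquad n'=2^gK .$$
In this section constants may depend on $a$. For $D_0$ large, $D\ge e^{2g}$ gives $n'\le n/10$, and $D\le\sqrt n$ gives $K\ge\sqrt n$. Also $q_0\le q\le(\log K)^a$ and $\pi K\le q^{1+1/a}$. Thus the hypothesis applies to $(K,q,\pi)$.

To *embed* a graph on $[K]$, divide $[n']$ into $K$ fixed groups of size $2^g$. Choose one vertex uniformly from each group, and place the graph on the chosen vertices. Join every other pair independently with probability $\pi$. Embedding $\mathbb G(K,\pi)$ produces $\mathbb Q=\mathbb G(n',\pi)$. Let $\mathbb P$ be the law produced by embedding $\mathbb G_q(K,\pi)$.

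### 4.3. Proof of Theorem 1

We use two bounds, whose proofs are deferred to Section 4.4. The first shows that an unplanted instance has no useful low-rank fit.

**Lemma 4.** *Let $\Omega_0\subset[K]^2$ satisfy (1) with rate $p_2$ and $\delta=1/2$, and let $\Delta$ be the diagonal. Every $X$ of rank at most $k$ satisfies*
$$\|X-I\|_{\Omega_0\cup\Delta}^2\ge K\Big(1-24\sqrt{kL/(p_2K)}\Big).$$

In particular, at average degree $d\ge2$, an exact fit needs rank at least $cd/\log d$. The minrank bounds of Golovnev et al. (2018) and Alon et al. (2020) have order $d/\log K$, which would give no growing gap here.

The second bound shows that a planted instance does not make the mask atypical.

**Lemma 5.** *For every function $\varphi$ from graphs on $[n']$ to $[0,1]$,*
$$\mathbb E_{\mathbb P}\varphi\le C\sqrt{\mathbb E_{\mathbb Q}\varphi}+qe^{-K/(3q)} .$$

*Proof of Theorem 1.* Suppose that the algorithm exists. Given a graph on $[K]$, embed it, and build a mask as follows.

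1. Sample $\Omega_1\subset[n]^2$ at rate $1/n$. Call an entry *isolated* if it is alone in both its row and its column. By Chebyshev's inequality, there are $(e^{-2}+o(1))n>n'$ isolated entries with probability $1-o(1)$. Label the first $n'$ of them $(i_v,j_v)$, $v\in[n']$. If there are too few, the test guesses.
2. For each edge $\{v,v'\}$ of the embedded graph, sample the two positions $(i_v,j_{v'})$ and $(i_{v'},j_v)$ at rate $p_2$, conditioned on taking at least one. For each non-edge, take neither. Sample all remaining positions independently at rate $p_2$. Call the result $\Omega_2$.
3. Put $\Omega=\Omega_1\cup\Omega_2$. Set $Y_{i_vj_v}=1$ for the $K$ chosen vertices $v$, and set all other observed values to zero.

Run the algorithm $n$ times with $r=q$. Report "planted" if some output satisfies the rank bound in (2) and $\|X-Y\|_\Omega^2\le0.99K$. Since $n\le K^2$, this takes time polynomial in $K$.

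*Unplanted input.* Given $\Omega_1$ and the chosen vertices, $\Omega_2$ is a Bernoulli mask of rate $p_2$. On the $K\times K$ block of the chosen vertices, the mask is that of $\Omega_2$ together with the diagonal, and the data agree with $I$. With probability $1-o(1)$, Proposition 1 holds for $\Omega_2$ on this block, with $L\le C\log(qg)\le C\log g$. Moreover, $p_2K\ge qg/512$.

The rank allowed by (2) is at most $Ccqg/\log g$. If $c$ is small, Lemma 4 shows that every such matrix has error greater than $0.99K$. The test therefore reports "unplanted."

*Planted input.* Put $M_{i_vj_{v'}}=1$ when $v$ and $v'$ are chosen vertices of the same color, including $v=v'$, and put zero elsewhere. This is a $0/1$ matrix of rank at most $q$. For $v\ne v'$, such a position is outside $\Omega_1$ by isolation, and outside $\Omega_2$ because $\{v,v'\}$ is not an edge. Hence $\mathcal P_\Omega(M)=Y$ and $\|M\|_\Omega^2=K$.

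Let $\varphi$ be the probability, given the embedded graph, that step 1 fails or that the algorithm's guarantee fails on $\Omega$. The construction of $\Omega$ does not use which vertices were chosen. Under $\mathbb Q$ it produces a Bernoulli mask of rate $p$, apart from an event of probability $o(1)$. Thus $\mathbb E_{\mathbb Q}\varphi=o(1)$, and Lemma 5 gives $\mathbb E_{\mathbb P}\varphi=o(1)$. The test reports "planted" with probability $1-o(1)$, contradicting Hypothesis PC. □

### 4.4. Detailed Proof of the Two Bounds

#### 4.4.1. Proof of Lemma 4

We may assume that the left side is at most $K$. Then $\|X\|_{\Omega_0\cup\Delta}\le2\sqrt K$. Apply Lemma 3 with $\ell=k$ and $\tau=\sqrt K$. It gives $|S|\le16kL/p_2$ and
$$\operatorname{tr}X_{\setminus S}\le\sqrt k\,\|X_{\setminus S}\|\le4\sqrt{kK/p_2}.$$
At most $|S|$ diagonal entries lie on lines of $S$, and their sum is at most $2\sqrt{K|S|}$. Consequently $\operatorname{tr}X\le12\sqrt{kLK/p_2}$. The claim follows from $\sum_i(X_{ii}-1)^2\ge K-2\operatorname{tr}X$. □

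#### 4.4.2. Proof of Lemma 5

We use a truncated second moment, as Banks et al. (2016) do for block models. Call a planting *balanced* if each color class has size at most $b=2K/q$. By Chernoff's bound, a planting is unbalanced with probability at most $qe^{-K/(3q)}$. Let $\mathcal L$ be the density, with respect to $\mathbb Q$, of the part of $\mathbb P$ that comes from balanced plantings. By Cauchy–Schwarz, it suffices to prove $\mathbb E_{\mathbb Q}\mathcal L^2\le C$.

Let $z_1,\dots,z_q$ be the unit vertices of a regular simplex centered at the origin. Two chosen vertices with colors $\alpha$ and $\alpha'$ are joined with probability $\pi(1-\langle z_\alpha,z_{\alpha'}\rangle)$. Take two independent plantings with colorings $\sigma$ and $\sigma'$, and let $O$ be the set of vertices chosen by both. Under $\mathbb Q$, the product of their likelihood ratios has expectation
$$\prod_{\{u,v\}\subset O}\Big(1+\frac{\pi}{1-\pi}\langle z_{\sigma_u},z_{\sigma_v}\rangle\langle z_{\sigma'_u},z_{\sigma'_v}\rangle\Big)\le\exp\Big(\pi\Big\|\sum_{v\in O}z_{\sigma_v}\otimes z_{\sigma'_v}\Big\|^2\Big).$$

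Let $x_{\alpha\alpha'}$ count the vertices of $O$ with color pair $(\alpha,\alpha')$. These counts are cells of a multinomial distribution with $K$ trials, and each has mean $\bar x=K/(2^gq^2)$. The $z_\alpha$ sum to zero, and their Gram matrix has operator norm at most 2. So the squared norm above is at most $4\sum(x_{\alpha\alpha'}-\bar x)^2$.

For balanced plantings, $x_{\alpha\alpha'}\le b$. With $y_{\alpha\alpha'}=\min(x_{\alpha\alpha'},b)-\bar x$ and $y=y_{11}$, we obtain
$$\mathbb E_{\mathbb Q}\mathcal L^2\le\mathbb E\exp\Big(4\pi\sum y_{\alpha\alpha'}^2\Big)\le\big(\mathbb Ee^{8\pi y^2}\big)^{q^2}.\tag{8}$$
For the second inequality, split each $y_{\alpha\alpha'}$ into its positive and negative parts and apply Cauchy–Schwarz. Each resulting product consists of functions that are monotone in the same direction. The negative association of multinomial counts then applies (Joag-Dev & Proschan, 1983).

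Let $h(u)=(1+u)\log(1+u)-u$. Bennett's inequality gives $\Pr(|y|\ge t)\le2e^{-\bar xh(t/\bar x)}$. Now $|y|\le b$, the ratio $h(u)/u^2$ is decreasing, and $b/\bar x=2^{g+1}q$. Therefore
$$\Pr(|y|\ge t)\le2e^{-\kappa t^2},\qquad\kappa=\frac{\bar x\,h(b/\bar x)}{b^2}\ge\frac{g}{2b}=\frac{qg}{4K}\ge32\pi .$$
Integrating gives $\mathbb Ee^{16\pi y^2}\le3$. Also $\mathbb Ey^4\le3\bar x^2+\bar x$. By $e^u\le1+ue^u$ and Cauchy–Schwarz,
$$\mathbb Ee^{8\pi y^2}\le1+24\pi(\bar x+1).$$
Thus (8) is at most $\exp(24\pi K2^{-g}+24\pi q^2)$. This is bounded, since $\pi K\le g^{a+1}$, $\pi\le2/\sqrt n$ and $q\le(\log n)^a$. □

## 5. Proof of Theorem 2

### 5.1. Parameter Setting

Take $\delta=c\varepsilon$ with $c$ small, and assume (1). The rest of the proof is deterministic. Let $\ell=10r$. For the current value of $\tau$, define $s$ and $\theta$ by (7), and put
$$\beta=\delta\tau/\sqrt s,\qquad\lambda=\tau/\sqrt{pr}.$$

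The algorithm maintains a matrix $X$ and line weights $w$. We write $B=X^w$ and $G=\mathcal P_\Omega((X-Y)^w)$, always at their current values. The *ridge leverages* of the rows are the diagonal entries of $\Pi=BB^{\mathsf T}(BB^{\mathsf T}+\lambda^2I)^{-1}$. Those of the columns are defined from $B^{\mathsf T}$.

**Algorithm 1** Reweighted Pursuit.

1. Set $X=0$, $w=\mathbf 1$ and $\tau=\|Y\|_\Omega$. If $\tau=0$, return $0$.
2. For $t=0,\dots,2T-1$, perform steps 3–8.
3. While a line of $G$ has norm greater than $\beta$, halve its weight.
4. While a set of at most $8s$ rows, or of at most $8s$ columns, has total ridge leverage greater than $\delta^2r$, halve the weights in that set.
5. Let $B+H$ be a best rank-$3r$ approximation of $B-G/p$. Update $X$ so that $X^w$ equals this matrix.
6. For each line with $\mu_i(H)>\theta$, halve its weight $\lceil\log_4(\mu_i(H)/\theta)\rceil$ times.
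7. Record $X_t=X$ and $S_t=\{i:w_i<1\}$.
8. Double the weights in $S_t$. Then replace $\tau$ by $\max(\tau/2,\|G\|)$.
9. Choose $t\in[T,2T)$ with the smallest $|S_t|$. Return $X_t$, corrected on $S_t$ by Lemma 8.

Step 5 is singular value projection (Jain et al., 2010). It minimizes
$$\psi(H)=\|G\|^2+2\langle G,H\rangle+p\|H\|^2$$
subject to $\operatorname{rank}(B+H)\le3r$. Step 3 softens the removal of lines in Kelner et al. (2023), and step 4 resembles the leverage reweighting of Cohen et al. (2015). Step 8 lets lines return, which makes the final rank independent of $T$.

### 5.2. Proof of Theorem 2

We need three bounds, which are proved in Section 5.3.

**Lemma 6.** *In every round, $\sqrt p\,\|H\|\le C\tau$. After step 6, $\|G\|^2\le\mathrm{OPT}_r+C_1\delta\tau^2$ for an absolute constant $C_1$.*

**Lemma 7.** *The total number of halvings is at most $CTs/\delta^2$.*

**Lemma 8.** *Given a set $S$ of lines and any values on their observed entries, one can construct in polynomially many operations a matrix that takes these values, vanishes off $S$, and has rank at most $C(p|S|+L)$.*

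*Proof of Theorem 2.* Let $\tau_t$ be the value of $\tau$ at the start of round $t$. Step 8 multiplies $\|G\|$ by at most 4. If $64C_1\delta\le1$, Lemma 6 gives $\tau_{t+1}^2\le\tau_t^2/4+16\,\mathrm{OPT}_r$. Hence
$$\tau_t^2\le4^{-t}\|Y\|_\Omega^2+22\,\mathrm{OPT}_r .$$
At step 7, all weights outside $S_t$ equal 1. So for $t\ge T$, Lemma 6 yields
$$\|(X_t-Y)_{\setminus S_t}\|_\Omega^2\le(1+\varepsilon)\mathrm{OPT}_r+4^{-T}\|Y\|_\Omega^2 .$$

Every doubling undoes an earlier halving. By Lemma 7, $\sum_t|S_t|\le CTs/\delta^2$, so the selected round has $|S_t|\le Cs/\delta^2$. Adding the matrix of Lemma 8 for the values $Y-X_t$ removes the residual on $S_t$ and changes nothing elsewhere. The output has rank at most
$$3r+C(ps/\delta^2+L)\le CrL/\delta^3\le C\varepsilon^{-6}r\Lambda .$$
The test in step 4 only requires sorting the leverages, so Lemma 7 also bounds the number of operations. □

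### 5.3. Detailed Proof of the Three Bounds

#### 5.3.1. Key Lemmas

Both lemmas refer to the state just before step 5. At that point $\|G\|\le\tau$, each line of $G$ has norm at most $\beta$, and no set triggers step 4.

**Lemma 9.** *Let $H$ be any matrix of rank at most $\ell$. Then*
$$|\langle G,H\rangle|\le C\tau\sqrt p\,\|H\|.\tag{9}$$
*Suppose also that $\sqrt p\,\|H\|\le C\tau$. Let $z$ collect the factors by which step 6 would multiply the weights for this $H$. Then*
$$\|(G+H)^z\|_\Omega^2\le\psi(H)+C\delta\tau^2 .\tag{10}$$

*Proof.* Let $u_i$ and $v_j$ be the rows of the balanced factors of $H$, with masses $\mu_i$ and $\mu_j$. Put $\mu_{ij}=\max(\mu_i,\mu_j)$ and $\mathcal H=\{(i,j)\in\Omega:\mu_{ij}>\theta\}$. We first show that
$$\sum_{\mathcal H}H_{ij}^2/\mu_{ij}\le4p\|H\|^2/\theta+12L\|H\|_* .\tag{11}$$

For $k\ge0$, let $\theta_k=2^k\theta$, and let $I_k$ be the set of rows with $\mu_i>\theta_k$. Partition the columns into $J_0=\{\mu_j\le2\theta\}$ and $J_k=\{\theta_k<\mu_j\le2\theta_k\}$ for $k\ge1$. Every pair in $\mathcal H$ with $\mu_i\ge\mu_j$ lies in some $I_k\times J_k$.

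Apply (1) at level $2\theta_k$ to the vectors $u_i\sqrt{\theta_k/\mu_i}$, $i\in I_k$, and $v_j$, $j\in J_k$, with all other vectors zero. Dividing by $\theta_k$ gives
$$\sum_{\Omega\cap(I_k\times J_k)}\frac{H_{ij}^2}{\mu_i}\le\frac{2p}{\theta}\sum_{I_k\times J_k}H_{ij}^2+2L\Big(\theta_k|I_k|+\sum_{J_k}\mu_j\Big).$$
Sum over $k$, using $\sum_k\theta_k|I_k|\le2\|H\|_*$. Adding the transposed bound proves (11).

If $\sqrt p\,\|H\|\le C\tau$, then $\|H\|_*\le Cs\theta$. By (7), the right side of (11) is at most $C\tau^2/\theta$. Moreover, $\sum G_{ij}^2\mu_{ij}\le2\beta^2\|H\|_*\le C\delta^2\tau^2\theta$. Cauchy–Schwarz now gives
$$\sum_{\mathcal H}|G_{ij}H_{ij}|\le C\delta\tau^2 .\tag{12}$$

To prove (9), normalize so that $\sqrt p\,\|H\|=\tau$. By (1), the observed entries of $H$ outside $\mathcal H$ have squared norm at most $3\tau^2$. Together with (12), this gives (9).

To prove (10), expand the square. We have $\|G^z\|\le\|G\|$, and (12) bounds $|\langle G^z,H^z\rangle-\langle G,H\rangle|$. The vectors $z_iu_i$ and $z_jv_j$ have squared norms at most $\theta$. So (1) gives $\|H^z\|_\Omega^2\le p\|H\|^2+C\delta\tau^2$. □

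**Lemma 10.** *Let $\operatorname{rank}(M)\le r$, $|S|\le8s$ and $Z_0=(M^w-B)_{\setminus S}$. If $\sqrt p\,\|Z_0\|\le4\tau$, there is a matrix $F$ with*
$$\operatorname{rank}(B+Z_0+F)\le3r,\qquad\sqrt p\,\|F\|\le C\delta\tau .$$

*Proof.* Let $P$ and $P'$ be the coordinate projections onto the rows and the columns in $S$. By step 4, $\operatorname{tr}(P\Pi)\le\delta^2r$. Hence
$$\|P\Pi\|^2\le\delta^2r,\qquad\|P(I-\Pi)B\|^2=\lambda^2\operatorname{tr}\big(P\Pi(I-\Pi)\big)\le\delta^2\tau^2/p .$$
By a truncated SVD, write $P\Pi=R_1+R_2$ with $\operatorname{rank}(R_1)\le r$ and $\|R_2\|_{\rm op}\le\delta$.

Put $A=B+Z_0$. Since $PA=PB$,
$$(I-R_2)A=(I-P)A+R_1B+E,\qquad E=P(I-\Pi)B-R_2Z_0,$$
and $\sqrt p\,\|E\|\le5\delta\tau$. The same argument for columns gives $A(I-R_2')=A(I-P')+BR_1'+E'$, with the same bounds. Combining the two identities,
$$\begin{aligned}(I-R_2)A(I-R_2')={}&(I-P)A(I-P')+(I-P)BR_1'+R_1B(I-R_2')\\&+(I-P)E'+E(I-R_2').\end{aligned}$$
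The first term on the right is $(M^w)_{\setminus S}$. Thus the first three terms have total rank at most $3r$, and the last two have norm at most $C\delta\tau/\sqrt p$. Multiplying by $(I-R_2)^{-1}$ and $(I-R_2')^{-1}$, whose operator norms are at most 2, completes the proof. □

#### 5.3.2. Proof of Lemma 6

The matrix $H$ in step 5 has rank at most $6r$ and satisfies $\psi(H)\le\psi(0)$. So $p\|H\|^2\le2|\langle G,H\rangle|$, and (9) gives $\sqrt p\,\|H\|\le C\tau$.

Fix $M$ of rank at most $r$, and let $e=\|M-Y\|_\Omega$. By (10), it is enough to prove $\psi(H)\le e^2+C\delta\tau^2$. If $e>\tau$, this follows from $\psi(0)\le\tau^2$.

Otherwise, $Z=M^w-B$ has rank at most $4r$ and $\|Z\|_\Omega\le2\tau$. Take $S$ from Lemma 3 and put $Z_0=Z_{\setminus S}$. On $\Omega$, the matrix $G+Z_0$ equals $G$ on the lines of $S$ and $(M-Y)^w$ elsewhere. Therefore
$$\psi(Z_0)\le\|G+Z_0\|_\Omega^2+24\delta\tau^2\le e^2+8s\beta^2+24\delta\tau^2\le e^2+C\delta\tau^2 .$$
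Take $F$ from Lemma 10. Its rank is at most $3r+3r+4r=\ell$, and $Z_0+F$ is feasible in step 5. By (9),
$$\psi(H)\le\psi(Z_0)+2\langle G,F\rangle+2p\langle Z_0,F\rangle+p\|F\|^2\le e^2+C\delta\tau^2 .$$
The constants do not depend on $M$, so we may take the infimum over $M$. □

#### 5.3.3. Proof of Lemma 7

Each halving in step 3 lowers $\|G\|^2$ by at least $3\beta^2/4$. So that step makes at most $4s/(3\delta^2)$ halvings per round. By Lemma 6, step 6 makes at most $2\|H\|_*/\theta\le Cs$ per round.

For step 4, consider
$$\Phi=\log\det(I+B^{\mathsf T}B/\lambda^2)=\sum_{i\le3r}\log\big(1+\sigma_i(B)^2/\lambda^2\big).$$
This quantity starts at zero, is nonnegative, and does not increase when a weight is lowered.

Step 8 multiplies each $\sigma_i(B)/\lambda$ by at most 8, so it adds at most $Cr$ to $\Phi$. The function $\log(1+x^2)$ is 1-Lipschitz, and step 5 moves the vector of singular values by at most $\|H\|$ in Euclidean norm. So step 5 adds at most $\sqrt{3r}\,\|H\|/\lambda\le Cr$.

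Halving the rows selected by a coordinate projection $P$ in step 4 changes $\Phi$ by
$$\log\det\big(I-\tfrac34P\Pi P\big)\le-\tfrac34\operatorname{tr}(P\Pi)\le-\tfrac34\delta^2r .$$
The same holds for columns. Hence step 4 acts at most $CT/\delta^2$ times in total, on at most $8s$ lines each time. □

#### 5.3.4. Proof of Lemma 8

First let $S$ consist of rows, and view their observed entries as a bipartite graph. Applying (1) to indicator vectors shows that a subgraph with $a\le|S|$ rows and $b$ columns has at most $(2p|S|+L)(a+b)$ edges. Thus every subgraph has a vertex of degree at most $h=\lceil4p|S|+2L\rceil$. By repeatedly deleting such a vertex, we can order the lines so that each has at most $h$ earlier neighbors.

Give the $v$th line the vector $\phi_v=(1,v,\dots,v^{h-1})$. Any $h$ of these vectors are linearly independent. For $i\in S$, seek entries of the form $\langle\phi_i,y_j\rangle+\langle x_i,\phi_j\rangle$, and choose the unknown vectors $x_i$ and $y_j$ in the order of the lines. Each unknown must satisfy at most $h$ independent linear equations, one for each earlier neighbor, so a solution exists. Setting the other rows to zero gives a matrix of rank at most $2h$.

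For general $S$, treat its rows first. Then apply the transposed construction to the remaining residual on its columns. The total rank is at most $4h$. □

## References

Alon, N., Balla, I., Gishboliner, L., Mond, A., and Mousset, F. The minrank of random graphs over arbitrary fields. *Israel J. Math.*, 235, 2020.

Bandeira, A. S., Banks, J., Kunisky, D., Moore, C., and Wein, A. S. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. In *COLT*, 2021.

Banks, J., Moore, C., Neeman, J., and Netrapalli, P. Information-theoretic thresholds for community detection in sparse networks. In *COLT*, 2016.

Cai, J.-F., Lu, X., and You, J. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

Chawin, D. and Haviv, I. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

Christiano, P. Online local learning via semidefinite programming. In *STOC*, 2014.

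Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. In *ITCS*, 2015.

Decelle, A., Krzakala, F., Moore, C., and Zdeborová, L. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 84, 2011.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65(4), 2002.

Golovnev, A., Regev, O., and Weinstein, O. The minrank of random graphs. *IEEE Trans. Inform. Theory*, 64(11), 2018.

Hardt, M., Meka, R., Raghavendra, P., and Weitz, B. Computational limits for matrix completion. In *COLT*, 2014.

Hariri, E. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026.

Haviv, I. and Regev, O. The restricted isometry property of subsampled Fourier matrices. In *SODA*, 2016.

Hazan, E., Kale, S., and Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

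Hopkins, S. B. and Steurer, D. Efficient Bayesian estimation from few samples: Community detection and related problems. In *FOCS*, 2017.

Jain, P., Meka, R., and Dhillon, I. S. Guaranteed rank minimization via singular value projection. In *NIPS*, 2010.

Joag-Dev, K. and Proschan, F. Negative association of random variables with applications. *Ann. Statist.*, 11(1), 1983.

Juels, A. and Peinado, M. Hiding cliques for cryptographic security. *Des. Codes Cryptogr.*, 20(3), 2000.

Kelner, J. A., Li, J., Liu, A., Sidford, A., and Tian, K. Matrix completion in almost-verification time. In *FOCS*, 2023.

Littlestone, N. and Warmuth, M. K. Relating data compression and learnability. Technical report, 1986.

Musco, C., Musco, C., and Woodruff, D. P. Simple heuristics yield provable algorithms for masked low-rank approximation. In *ITCS*, 2021.

Peeters, R. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 16(3), 1996.

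Razenshteyn, I., Song, Z., and Woodruff, D. P. Weighted low rank approximations with provable guarantees. In *STOC*, 2016.

Tan, M., Tsang, I. W., Wang, L., Vandereycken, B., and Pan, S. J. Riemannian pursuit for big matrix recovery. In *ICML*, 2014, with supplementary materials.
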